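# When a Royalty Surcharge of Any Size Is Not Chip-Neutral: Sharp Conditions without a Neutral Tax

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yi (2026) shows that a small royalty surcharge, levied by Qualcomm on all handsets, raises a rival chip maker's all-in price by more than Qualcomm's, provided that a government tax would raise the two prices equally. I first extend his surcharge–tax comparison to surcharges of any size and any number of rivals, under a dominant-diagonal condition. I then dispense with the neutral tax. Suppose that the chips are substitutes, that demand is the product of log-concave chip shares and a log-concave function of a price index, and that the FRAND royalty does not exceed the industry monopoly markup. In a duopoly in which Qualcomm initially has at least half the market, any surcharge $s$ raises the rival's price relative to Qualcomm's by at least $s(1-D)\sigma/(1+\sigma)$. Here $D$ is Qualcomm's diversion ratio and $\sigma$ is the rival's share, both measured under the surcharge. The share threshold and the bound are sharp. With logit shares and any number of firms, relative prices move against every rival no larger than Qualcomm. The bound and the logit result have ad-valorem counterparts when handset makers are competitive and demand is homothetic. For linear demand with symmetric cross-price effects, I find sharp diversion-ratio thresholds. All results compare interior equilibria.

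## 1. Introduction

In *FTC v. Qualcomm*, 969 F.3d 974 (9th Cir. 2020), the FTC alleged that Qualcomm's "No-License, No-Chips" (NLNC) policy added a surcharge to the fair, reasonable, and non-discriminatory (FRAND) royalty on its patents. The Ninth Circuit called the policy chip-neutral, since a handset maker owed the same royalty whichever modem chip it bought.

Yi (2026) identifies the flaw in that reasoning. Qualcomm keeps the proceeds of the surcharge, so it has a stake in total handset sales that a government tax would not give it. It therefore holds its own price down. In a duopoly, a small surcharge moves relative prices toward Qualcomm as compared with an equal tax (his Proposition 5).

The comparison that mattered in court, however, is between the surcharge and no surcharge. To make it, Yi adds what he calls Qualcomm's Implicit Assumption: a small tax raises both prices by the same amount (his Propositions 6 to 8). For surcharges that are not small, he uses linear demand with equal slopes, where that assumption holds (his Proposition 9).

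The Implicit Assumption is an equality, and asymmetry between the firms can easily break it. I show below that it fails in every logit duopoly in which Qualcomm is the larger firm. In such a market, Yi's propositions do not say which way the surcharge moves relative prices.

This paper answers that question for a nonparametric class of demand systems that includes the logit. In this class, buyers decide whether to buy on the basis of a price index and then choose among chips. The key is that a higher price index makes market demand more price-sensitive, and this compresses the larger firm's markup more than the smaller firm's. When Qualcomm is the larger firm, this effect adds to the one Yi identifies. An inequality on market shares can then replace the Implicit Assumption.

The model and the comparison with a tax are Yi's, and the theory of harm is that of Shapiro and Waehrer (2023). That income from a rival's sales acts as an opportunity cost is familiar from vertical merger analysis (Chen 2001; Moresi and Salop 2013). So is the dependence of markups on shares under nested demand (Atkeson and Burstein 2008). Weyl and Fabinger (2013) and Koh (2026) characterize local pass-through in asymmetric oligopoly. Watanabe and Kubo (2024) use a simple theoretical model and a structural one to evaluate China's 2015 cut in Qualcomm's royalties. Anderson and Bedre-Defolie (2021) study a platform that competes with a fringe of sellers who pay it a fee. I know of no earlier work that obtains the share threshold, the lower bound, or the diversion thresholds given here.

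Section 2 presents the model. Section 3 extends Yi's Proposition 5 to any surcharge and any number of rivals (Proposition 1). Section 4 introduces two-stage demand and three regularity assumptions.

Section 5 contains the central result. Under those assumptions, in a duopoly in which Qualcomm has at least half the market, every surcharge raises the rival's price by more than Qualcomm's. The difference has an explicit lower bound if Qualcomm had that share before the surcharge (Proposition 2). Neither the threshold nor the bound can be improved (Proposition 3). Proposition 4 treats several rivals.

Section 6 considers linear demand with unequal slopes and symmetric cross-price effects (Proposition 5). Section 7 covers ad-valorem royalties with competitive handset makers and homothetic demand (Proposition 6). Section 8 concludes.

## 2. The Model

There are $n\ge2$ chip makers. Qualcomm is firm 1, and the index $j$ always denotes a rival. When $n=2$, I call the rival Intel. Firm $i$ has constant marginal cost $c_i$ and sets an all-in price $p_i$, which includes royalties and taxes. Demands $q^i(p)$ are positive and twice continuously differentiable on an open convex set $X$ of price vectors. Subscripts on $q^i$ and $\pi^i$ indicate partial derivatives.

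With a total royalty $R$ and a tax $t$ per handset, profits are

$$\pi^1=(p_1-c_1-R-t)q^1+R\sum_{k=1}^n q^k,\qquad \pi^j=(p_j-c_j-R-t)q^j. \tag{Eq 2.1}$$

Fix a FRAND royalty $r^F\ge0$ and a surcharge $s>0$. I compare three regimes:

- the FRAND benchmark $F$, with $(R,t)=(r^F,0)$;
- the government tax $G$, with $(R,t)=(r^F,s)$;
- the NLNC surcharge $N$, with $(R,t)=(r^F+s,0)$.

For $n=2$ this is Yi's model. Let $p^F,p^G,p^N\in X$ be pure-strategy equilibria, which are therefore interior. Like Yi, I take their existence as given. Uniqueness is not needed, because the comparisons apply to any solutions of the first-order conditions. The symbol $\Delta$ denotes a change from $F$ to $N$.

The following assumptions are the $n$-firm versions of Yi's, with his labels.

*Own-Price and Cross-Price Effects.*

$$q^i_i<0, \tag{A1}$$
$$q^k_i>0\quad(k\ne i). \tag{A2}$$

*Partial Diversion.* The diversion ratio $D_i\equiv-\sum_{k\ne i}q^k_i/q^i_i$ is below one:

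$$\textstyle\sum_k q^k_i<0. \tag{A3}$$

*Uniform Price Increases.* A common price increase lowers every firm's sales:

$$\textstyle\sum_k q^i_k<0. \tag{A4}$$

*Strategic Complementarity and Stability.*

$$\pi^i_{ik}>0\quad(k\ne i),\qquad \textstyle\sum_k\pi^i_{ik}<0. \tag{A5}$$

I also use a weakening of (A5) that allows strategic substitutes.

*Dominant Diagonal.*

$$-\pi^i_{ii}>\textstyle\sum_{k\ne i}|\pi^i_{ik}|. \tag{DD}$$

Each assumption is imposed only where it is named.

## 3. The Surcharge vs. a Government Tax

Rivals have the same profit functions in regimes $G$ and $N$. Qualcomm's two profit functions differ by the proceeds $s\sum_kq^k$, which fall with its price by (A3). This is Yi's observation. A standard dominant-diagonal argument (see Vives 1999) turns it into a global result.

**Proposition 1 (Surcharge vs. Tax of Any Size).** *Assume (A1)–(A4), and suppose that the tax-regime profits satisfy (DD) on the segment joining $p^N$ and $p^G$. Then $q^1(p^N)>q^1(p^G)$ and*

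$$|p_j^G-p_j^N|<p_1^G-p_1^N\qquad\text{for every rival } j.$$

*If they satisfy (A5) on that segment, then also $p_j^G-p_j^N>0$.*

All proofs are in the Appendix. Yi's Proposition 5 is the infinitesimal two-firm version of this statement. His Proposition 6 extends with it: under the same assumptions, if a tax of size $s$ raises all prices equally, the surcharge raises every rival's price by more than Qualcomm's. The rest of the paper makes no assumption about the incidence of a tax.

## 4. Two-Stage Demand

Demand is *two-stage* if

$$q^i(p)=\sigma_i(p)\,Q(P(p)),\qquad \sigma_i=\frac{\partial P}{\partial p_i}>0. \tag{Eq 4.1}$$

The price index $P$ is three times continuously differentiable and moves one-for-one with a uniform price change. The shares $\sigma_i$ therefore sum to one and depend only on price differences. Market demand $Q$ is positive and twice continuously differentiable, with $Q'<0$.

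For example, let consumers decide whether to buy before learning their match values $\varepsilon_i$, and let $P=-E\max_i(\varepsilon_i-p_i)$. Shares are *logit* if

$$P=-\frac1\beta\ln\sum_k e^{a_k-\beta p_k},\qquad \sigma_i=e^{a_i-\beta(p_i-P)},\qquad\beta>0.$$

Logit shares with $Q=1/(1+e^{\gamma P})$ and $0<\gamma\le\beta$ give the nested logit with all chips in one nest. The case $\gamma=\beta$ is the multinomial logit.

Define the semi-elasticities of market demand and of shares, and the associated markup:

$$\eta=-\frac{Q'}{Q},\qquad h_i=-\frac{\partial\ln\sigma_i}{\partial p_i},\qquad \mu_i=-\frac{q^i}{q^i_i}=\frac1{h_i+\eta\sigma_i}.$$

Differentiating (Eq 4.1) gives $\sum_kq^k_i=\sum_kq^i_k=-\eta q^i$. Thus (A3) and (A4) hold automatically, (A2) implies (A1), and

$$D_i=1-\eta\mu_i. \tag{Eq 4.2}$$

Assumption (A2) reads $\partial\sigma_i/\partial p_k>\eta\sigma_i\sigma_k$. With logit shares this is $\eta<\beta$. The first-order conditions are

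$$p_1=c_1+R+t+(1-R\eta)\mu_1,\qquad p_j=c_j+R+t+\mu_j. \tag{Eq 4.3}$$

I use three assumptions in place of (A5).

*Log-Concave Market Demand.*

$$\eta'(P)\ge0. \tag{B1}$$

*Regular Shares.* A higher competing price does not make a firm's share more price-sensitive:

$$\partial h_i/\partial p_k\le0\quad(k\ne i). \tag{B2}$$

*Moderate FRAND Royalty.* The FRAND royalty is at most $1/\eta$, the markup in the pricing rule of a monopolist selling all chips:

$$r^F\eta\le1\quad\text{at } p^F\text{ and at } p^N. \tag{B3}$$

With two firms, (B2) says exactly that each share is log-concave in its own price. Logit shares satisfy it for every $n$. Quint (2014) derives conditions of this kind from discrete-choice models.

Assumption (B3) bounds the FRAND royalty, not the total royalty, and it is automatic if $r^F=0$. At $p^F$ it says that Qualcomm's chip price, net of the royalty, covers marginal cost.

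The Implicit Assumption is restrictive in this class. Take a duopoly satisfying (A2), with $\sigma_1>1/2$ and $\eta'>0$ at $p^F$. If a small tax raised both prices at the same rate $y$, then $\sigma_i$ and $h_i$ would be unchanged to first order. Differentiating (Eq 4.3) would give

$$y\left[1+\eta'(\sigma_1+r^Fh_1)\mu_1^2\right]=1=y\left[1+\eta'\sigma_2\mu_2^2\right].$$

This is impossible, because the larger firm has the larger $\mu_i$ (Lemma 1(d) in the Appendix). Yi's Propositions 6 to 8 therefore cover none of these markets.

## 5. Non-Neutrality without the Implicit Assumption

The next result allows arbitrary costs and imposes no symmetry on tastes.

**Proposition 2 (Non-Neutrality of a Dominant Firm's Surcharge).** *Let $n=2$, and let demand be two-stage and satisfy (A2) and (B1)–(B3). Consider a surcharge of any size $s>0$.*

*(i) If Qualcomm's share is at least $1/2$ at $p^F$ or at $p^N$, then*

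$$\Delta p_2>\max\{\Delta p_1,0\}.$$

*Intel's output and market share both fall strictly.*

*(ii) If Qualcomm's share is at least $1/2$ at $p^F$, then*

$$\Delta p_2-\Delta p_1\ \ge\ s\,(1-D_1^N)\,\frac{\sigma_2^N}{1+\sigma_2^N}. \tag{Eq 5.1}$$

Three forces are at work. First, keeping the proceeds lowers Qualcomm's desired price by $s(1-D_1)$. Second, a rise in $\eta$ lowers $\mu_i$ at the rate $\sigma_i\mu_i^2$, which is greater for the larger firm. Third, markups respond to the change in relative prices. The proof shows that the third force can weaken the first two but cannot reverse them, even when prices are not strategic complements.

The right side of (Eq 5.1) involves no demand curvature. Given $s$, it requires only a share and a diversion ratio from the market in which the surcharge is in force. Both parts of the proposition are sharp.

**Proposition 3 (Sharpness).** *Consider two-stage duopolies satisfying (A2) and (B1)–(B3).*

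*(i) For every $\bar\sigma\in(0,1/2)$, there is one with $\sigma_1^F=\bar\sigma$ in which every sufficiently small surcharge has an equilibrium with $\Delta p_1>\Delta p_2$.*

*(ii) For every $\bar\sigma\in(1/2,1)$ and $\epsilon>0$, there is one with $\sigma_1^F=\bar\sigma$, and a surcharge equilibrium, at which the left side of (Eq 5.1) is less than $1+\epsilon$ times the right side.*

Yi represents all rivals by one price-setter. The next result lets them differ and price independently.

**Proposition 4 (Several Rivals).** *Let $n\ge2$, and let demand be two-stage and satisfy (A2) and (B1)–(B3). Consider a surcharge of any size $s>0$.*

*(i) Suppose that at $p^N$ we have $\sigma_1\ge1/4$, and $\sigma_1\ge\sigma_j$ and $D_1\le D_j$ for every rival. Then*

$$\max_j\Delta p_j>\max\{\Delta p_1,0\}.$$

*A rival with the largest price increase loses output and market share.*

*(ii) Suppose instead that shares are logit. Then the price index rises and every rival's margin falls. Moreover, $\Delta p_j>\Delta p_1$ for every rival whose share is at most Qualcomm's at $p^F$ or at $p^N$. If Qualcomm has the largest share at either equilibrium, its share rises and the rivals' combined output falls.*

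By (Eq 4.2) and (Eq 4.3), the condition $D_1\le D_j$ holds whenever Qualcomm's chip margin, net of the royalty, is at least the rival's. Part (i) rules out neutrality without a functional form for shares, but it does not rank Qualcomm against each rival. Part (ii) supplies that ranking for logit shares.

## 6. Linear Demand with Unequal Slopes

Linear demand needs a separate analysis. Let

$$q^i=a_i-b_ip_i+\sum_{k\ne i}\gamma_{ik}p_k,\qquad \gamma_{ik}=\gamma_{ki}>0,\qquad b_i>\sum_{k\ne i}\gamma_{ik}, \tag{Eq 6.1}$$

with profits computed from these formulas at all prices. Yi's Proposition 9 concerns the case $n=2$ and $b_1=b_2$.

**Proposition 5 (Linear Demand).** *Assume (Eq 6.1), and consider any $r^F$ and $s$ for which the equilibria are interior.*

*(i) Every firm's output falls, and*

$$\Delta q^1=\frac12\sum_j\frac{\gamma_{1j}}{b_j}\,\Delta q^j.$$

*Qualcomm therefore loses less than half as much output as its rivals together.*

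*(ii) Let $\bar D_2=2/3$, $\bar D_3=4/7$, and $\bar D_n=1/2$ for $n\ge4$. If $D_1\le\bar D_n$, then $\Delta p_j>\Delta p_1$ for every rival.*

*(iii) For every $D\in(\bar D_n,1)$ and any positive benchmark shares, there is an $n$-firm market with those shares and $D_1=D$ in which $\Delta p_j<\Delta p_1$ for some rival.*

Part (i) contains Yi's global output ranking. It needs neither a neutral tax nor his assumption (A4′) that a uniform price increase costs the firms equal sales.

His global price ranking, which holds at every diversion ratio when slopes are equal, is guaranteed for arbitrary slopes exactly up to $\bar D_n$. Part (iii) also shows that Proposition 2 needs some restriction on demand: under (A1)–(A5) alone, no market share is large enough.

## 7. Ad-Valorem Royalty Surcharges

Yi announces ad-valorem results, but the appendix containing their proofs is not included in the version cited here. His comparisons of relative prices with and without the surcharge concern small surcharges. They require either a neutral tax or full symmetry with a zero FRAND rate. The arguments of Section 5 need none of these conditions in the following model.

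Handset makers are competitive. A handset with chip $i$ costs $w_i+\kappa_i$ to make, where $w_i$ is the chip price and $\kappa_i$ is the cost of other inputs. With a royalty rate $R<1$, its price $H_i$ satisfies $(1-R)H_i=w_i+\kappa_i$. Chip maker $i$ thus in effect chooses $p_i\equiv\ln H_i$.

Now let $q^i(p)$ denote *spending* on handsets with chip $i$, and assume that it has the form (Eq 4.1). This is the form implied by a homothetic handset aggregate: $P$ is the log price index, $\sigma_i$ is a revenue share, and $Q$ is total spending. Logit shares correspond to CES preferences. The condition $Q'<0$ is Yi's revenue-diversion condition, and $D_i$ is now a revenue diversion ratio.

With $C_i\equiv c_i+\kappa_i>0$, profits are

$$\pi^1=(1-R-C_1e^{-p_1})q^1+RQ,\qquad \pi^j=(1-R-C_je^{-p_j})q^j. \tag{Eq 7.1}$$

Write $\rho=R/(1-R)$.

**Proposition 6 (Ad-Valorem Surcharges of Any Size).** *In this model, let $r^F+s<1$, and replace $r^F$ by $\rho^F$ in (B3). Then Propositions 2 and 4 hold, with prices read as log handset prices and output read as handset revenue. In (Eq 5.1), the factor $s(1-D_1^N)$ is replaced by*

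$$\ln\frac{1+\rho^N(1-D_1^N)}{1+\rho^F(1-D_1^N)}>0.$$

The rival singled out in Proposition 2(i) or 4(i) has lower revenue and a higher handset price, so it also sells fewer chips.

## 8. Concluding remarks

Yi refutes the chip-neutrality defense on its own premise, that a uniform tax is neutral. That leaves open the possibility that in an asymmetric market a tax favors the rival by just enough to offset Qualcomm's incentive to hold its price down.

Under the assumptions of Section 4, this cannot happen in a duopoly in which Qualcomm has at least half the market. Nor can it happen under linear demand with symmetric cross-price effects if Qualcomm's diversion ratio is at most $\bar D_n$. Beyond either threshold, the ranking can reverse. I have not treated ad-valorem royalties with oligopolistic handset makers.

## Appendix: Proofs

*Proof of Proposition 1.* Let $\pi^i$ denote tax-regime profits. Put $v=p^G-p^N$ and

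$$A_{ik}=-\int_0^1\pi^i_{ik}(p^N+\tau v)\,d\tau.$$

By (DD), $A_{ii}>\sum_{k\ne i}|A_{ik}|$. At $p^G$, every $\pi^i_i$ vanishes. At $p^N$, we have $\pi^j_j=0$ and $\pi^1_1=-s\sum_kq^k_1>0$. Hence

$$(Av)_1>0,\qquad (Av)_j=0.$$

In particular $v\ne0$. Row $j$ gives

$$A_{jj}|v_j|\le\sum_{k\ne j}|A_{jk}||v_k|<A_{jj}\max_k|v_k|,$$

so $|v_j|<|v_1|$ for every rival. Diagonal dominance in row 1 then implies that $v_1$ has the sign of $(Av)_1$, which is positive. By (A2) and (A4), $\sum_kq^1_kv_k\le v_1\sum_kq^1_k<0$ along the segment. Thus $q^1(p^G)<q^1(p^N)$.

Under (A5), the off-diagonal entries of $A$ are negative. If the smallest $v_j$ were nonpositive, then

$$(Av)_j=v_j\sum_kA_{jk}+\sum_{k\ne j}A_{jk}(v_k-v_j)<0,$$

because no term is positive and the term with $k=1$ is negative. This contradicts $(Av)_j=0$. ■

The proofs for two-stage demand cover both kinds of royalty at once. Set $f(x)=x$ and $\rho=R$ for per-handset royalties. Set $f(x)=\ln(1+x)$ and $\rho=R/(1-R)$ for ad-valorem royalties. The first-order conditions in regimes $F$ and $N$ are

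$$p_1=\bar c_1+f(\rho)+f(\mu_1)-f(\rho\eta\mu_1),\qquad p_j=\bar c_j+f(\rho)+f(\mu_j), \tag{Eq A.1}$$

with constants $\bar c_i$. This is (Eq 4.3) in the first case. The second case is verified in the proof of Proposition 6.

Treat $p$ and the number $\eta>0$ as separate arguments of $\mu_i(p,\eta)=1/(h_i(p)+\eta\sigma_i(p))$. Define

$$M_1(p,\eta)=f(\mu_1)-f(\rho^F\eta\mu_1),\qquad M_j(p,\eta)=f(\mu_j).$$

Let $\delta=\eta^N\mu_1^N=1-D_1^N\in(0,1)$, and put

$$S=f(\rho^N)-f(\rho^F),\qquad W=f(\rho^N\delta)-f(\rho^F\delta).$$

For both choices of $f$, the expression for $W$ is strictly increasing in $\delta$, so $0<W<S$. By (Eq A.1),

$$\Delta p_1=S-W+\Delta M_1,\qquad \Delta p_j=S+\Delta M_j, \tag{Eq A.2}$$

where $\Delta M_i=M_i(p^N,\eta^N)-M_i(p^F,\eta^F)$.

When $n=2$, write $x=p_2-p_1$ and $\phi=d\sigma_1/dx$. Then $h_i=\phi/\sigma_i$, and (A2) reads $\phi>\eta\sigma_1\sigma_2$.

**Lemma 1.** *Assume two-stage demand and (A2).*

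*(a) For fixed $\eta$ with $\rho^F\eta\le1$, $M_i$ is a function of $\mu_i$ with slope in $[0,1]$.*

*(b) For fixed $p$, $M_i$ is nonincreasing in $\eta$.*

*(c) If $\sigma_1(p)\ge\sigma_j(p)$ and $\mu_1(p,\bar\eta)\ge\mu_j(p,\bar\eta)$, then $M_1(p,\eta)-M_j(p,\eta)$ is nonincreasing in $\eta$ on $(0,\bar\eta]$.*

*(d) If $n=2$, $\sigma_1(p)\ge1/2$, and $\eta=\eta(P(p))$, then $\mu_1\ge\mu_2$.*

*Proof of Lemma 1.* (a) Put $\lambda=\rho^F\eta$ for Qualcomm and $\lambda=0$ for a rival. The slope is $1-\lambda$ for the first choice of $f$, and $(1-\lambda)/[(1+\mu_i)(1+\lambda\mu_i)]$ for the second.

(b) As $\eta$ rises, $\mu_i$ falls and $\eta\mu_1$ rises.

(c) The difference $1/\mu_j-1/\mu_1=h_j-h_1-\eta(\sigma_1-\sigma_j)$ is nonincreasing in $\eta$. Hence $\mu_1\ge\mu_j$ on all of $(0,\bar\eta]$. We have $\partial f(\mu_i)/\partial\eta=-\sigma_i\mu_i^2f'(\mu_i)$, and $\mu^2f'(\mu)$ is increasing. Therefore $f(\mu_1)-f(\mu_j)$ is nonincreasing in $\eta$. So is $-f(\rho^F\eta\mu_1)$.

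(d) By (A2), $1/\mu_2-1/\mu_1=(\sigma_1-\sigma_2)\left[\phi/(\sigma_1\sigma_2)-\eta\right]\ge0$. ■

The next lemma takes the place of strategic complementarity.

**Lemma 2.** *Assume two-stage demand, (A2), and (B2). Fix $\eta$ with $\rho^F\eta\le1$. Consider a segment $p+\tau v$, $0\le\tau\le1$, in $X$, and let $d=\max_kv_k-\min_kv_k$.*

*(a) If $v_i=\min_kv_k$, then $0\le\partial_\tau\ln\sigma_i\le h_i(p)\,d$, and the first inequality is strict if $d>0$. Moreover,*

$$M_i(p+v,\eta)-M_i(p,\eta)\ \ge\ -\frac{1}{4h_i(p)}\ln\frac{\sigma_i(p+v)}{\sigma_i(p)}\ \ge\ -\frac d4.$$

*(b) If $v_i=\max_kv_k$, then $\sigma_i$ is nonincreasing along the segment, and strictly decreasing if $d>0$. Moreover, $M_i(p+v,\eta)-M_i(p,\eta)\le d/4$.*

*Proof of Lemma 2.* (a) Both $h_i$ and $\sigma_i$ are unaffected by uniform price changes. Hence

$$\partial_\tau h_i=\sum_{k\ne i}\frac{\partial h_i}{\partial p_k}(v_k-v_i)\le0,\qquad \partial_\tau\ln\sigma_i=\sum_{k\ne i}\frac{\partial\ln\sigma_i}{\partial p_k}(v_k-v_i).$$

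The coefficients in the second sum are positive by (A2). They add up to the current value of $h_i$, which is at most $h\equiv h_i(p)$. This proves the bounds on $\partial_\tau\ln\sigma_i$.

Next, $\mu_i(p+v,\eta)\ge1/(h+\eta\sigma_i(p+v))$, and

$$\frac{\partial}{\partial\ln\sigma}\,\frac1{h+\eta\sigma}=-\frac{\eta\sigma}{(h+\eta\sigma)^2}\ge-\frac1{4h}.$$

Integrating gives the stated lower bounds for the change in $\mu_i$. These bounds are nonpositive, so Lemma 1(a) transfers them to $M_i$.

(b) Apply (a) to the reversed segment. ■

*Proof of Propositions 2(i) and 4(i).* Let $d=\max_i\Delta p_i-\min_i\Delta p_i$, and let firm $k$ attain the minimum. If $d=0$, take $k$ to be a rival. Write $h=h_k(p^F)$ and $\Lambda=\ln(\sigma_k^N/\sigma_k^F)\ge0$.

If $\eta^N\le\eta^F$, move prices from $p^F$ to $p^N$ at fixed $\eta^F$, and then lower $\eta$ to $\eta^N$. Lemmas 2(a) and 1(b) and (Eq A.2) give

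$$\Delta p_k>-\frac{\Lambda}{4h}\ge-\frac d4\qquad\text{whenever }\eta^N\le\eta^F. \tag{Eq A.3}$$

*Step 1: some price rises.* Otherwise $\Delta P\le0$, so $\eta^N\le\eta^F$ by (B1). Then (Eq A.3) gives $\max_i\Delta p_i=\Delta p_k+d>0$, a contradiction.

*Step 2: Qualcomm does not attain the largest price change.* Suppose that it does. Then $k$ is a rival and $d=\Delta p_1-\Delta p_k$.

First let $\eta^N\ge\eta^F$. The segment from $p^F$ to $p^N$ contains a point $\hat p$ at which Lemma 1(c) applies to rival $k$, with $\bar\eta=\eta^N$:

- In Proposition 4(i), take $\hat p=p^N$ and use (Eq 4.2).
- In a duopoly with $\sigma_1^N\ge1/2$, take $\hat p=p^N$ and use Lemma 1(d).
- In a duopoly with $\sigma_1^F\ge1/2>\sigma_1^N$, take a point with equal shares. There $\mu_1=\mu_2$ for every $\eta$.

Follow $M_1-M_k$ along the path

$$(p^F,\eta^F)\to(\hat p,\eta^F)\to(\hat p,\eta^N)\to(p^N,\eta^N).$$

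It does not rise in the middle step. Write $\hat p=p^F+\alpha\Delta p$. By (B3) and Lemma 2, it rises by at most $\alpha d/2$ in the first step and at most $(1-\alpha)d/2$ in the last. By (Eq A.2),

$$d=-W+\Delta M_1-\Delta M_k\le-W+d/2.$$

This contradicts $d\ge0$.

Now let $\eta^N<\eta^F$, so that $\Delta P<0$ by (B1). Integrating along the segment,

$$\Delta P=\int_0^1\sum_i\sigma_i\,\Delta p_i\,d\tau\ \ge\ \Delta p_k+d\int_0^1\sigma_1\,d\tau. \tag{Eq A.4}$$

If $\sigma_1^N\ge1/4$, then $\sigma_1\ge1/4$ on the whole segment by Lemma 2(b). In that case (Eq A.3) and (Eq A.4) give $\Delta P>0$, a contradiction.

The remaining case is a duopoly with $\sigma_2^F\le1/2$. By Lemma 2(a),

$$d\int_0^1\sigma_1\,d\tau\ \ge\ \frac1h\int_0^1(1-\sigma_2)\,\partial_\tau\ln\sigma_2\,d\tau=\frac{\Lambda-(\sigma_2^N-\sigma_2^F)}{h}.$$

The logarithmic mean is at most the arithmetic mean, so

$$\sigma_2^N-\sigma_2^F\le\tfrac12(\sigma_2^N+\sigma_2^F)\Lambda\le\tfrac34\Lambda.$$

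The last term of (Eq A.4) is thus at least $\Lambda/(4h)$. By (Eq A.3), $\Delta P>0$, again a contradiction.

*Step 3: output and share.* Steps 1 and 2 prove the price inequality and show that $d>0$. A rival $j$ with the largest price increase loses share by Lemma 2(b). It loses output because, along the segment,

$$\partial_\tau q^j=\sum_iq^j_i\,\Delta p_i\le\Delta p_j\sum_iq^j_i<0.\qquad ■$$

*Proof of Proposition 2(ii).* By part (i), $d=\Delta p_2-\Delta p_1>0$. Along the segment, $x$ rises by $d$, and $\sigma_1\ge1/2\ge\sigma_2\ge\sigma_2^N$.

Let $u_i(x)=1/h_i=\sigma_i/\phi$. By (B2), $u_1'\ge0\ge u_2'$. Direct differentiation gives $u_1'=1-\sigma_1\phi'/\phi^2$ and $u_2'=-1-\sigma_2\phi'/\phi^2$. Therefore

$$\sigma_2u_1'+\sigma_1(-u_2')=1. \tag{Eq A.5}$$

Both terms are nonnegative, so integration yields

$$\Delta u_1-\Delta u_2\le d/\sigma_2^N,\qquad -\Delta u_2\le2d.$$

The markup $\mu_i=u_i/(1+\eta\sigma_iu_i)$ decreases in $\sigma_i$ and has slope in $(0,1]$ in $u_i$. Move prices from $p^F$ to $p^N$ at fixed $\eta^F$. Since $\sigma_1$ rises and $\sigma_2$ falls, Lemma 1(a) implies that $M_1$ rises by at most $\Delta u_1$ and $M_2$ falls by at most $-\Delta u_2$.

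Suppose $\eta^N\ge\eta^F$. Raising $\eta$ to $\eta^N$ at $p^N$ does not raise $M_1-M_2$, by Lemma 1(c) and (d). Hence

$$d=W-(\Delta M_1-\Delta M_2)\ge W-d/\sigma_2^N,$$

which gives $d\ge W\sigma_2^N/(1+\sigma_2^N)$.

Suppose $\eta^N<\eta^F$. Then $\Delta P<0$, so the smaller price change, $\Delta p_1$, is negative. Using Lemma 1(b),

$$d>\Delta p_2\ge S+\Delta u_2\ge S-2d.$$

Thus $d>S/3>W/3\ge W\sigma_2^N/(1+\sigma_2^N)$.

For per-handset royalties $W=s(1-D_1^N)$, which gives (Eq 5.1). ■

*Proof of Proposition 3.* Take $r^F=0$ and $X=\mathbb R^2$. In each example, choose $p^F$ with $\sigma_1=\bar\sigma$ and set $c_i=p_i^F-\mu_i$. Costs are positive if the price level is chosen high enough.

In both examples $\eta$ is bounded, so $R\sup\eta\le1$ for small $R$. Every solution of (Eq 4.3) is then a Nash equilibrium. To see this, define $M_i$ with $R$ in place of $\rho^F$. Firm $i$'s marginal profit has the sign of

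$$c_i+R+M_i(p,\eta(P(p)))-p_i.$$

By (B1) and Lemmas 1(b) and 2(b), an increase in $p_i$ raises $M_i$ by at most a quarter of that increase. The expression is therefore strictly decreasing in $p_i$, and its zero is a global optimum.

At $p^F$, let $e_i=\sigma_i\mu_i^2$. Let $L_1=\partial\mu_1/\partial x$ and $L_2=-\partial\mu_2/\partial x$, holding $\eta$ fixed. Dots denote derivatives with respect to $s$ at zero, so that $\dot p_1=\dot P-\sigma_2\dot x$ and $\dot p_2=\dot P+\sigma_1\dot x$. Differentiating (Eq 4.3) gives

$$(1+\eta'e_1)\dot P-(\sigma_2+L_1)\dot x=D_1,\qquad (1+\eta'e_2)\dot P+(\sigma_1+L_2)\dot x=1.$$

Hence

$$\dot x=\frac{(1+\eta'e_1)-D_1(1+\eta'e_2)}{(1+\eta'e_1)(\sigma_1+L_2)+(1+\eta'e_2)(\sigma_2+L_1)}. \tag{Eq A.6}$$

When the denominator is nonzero, the implicit function theorem provides equilibria for small $s$ with this derivative.

(i) Take logit shares with $\beta=1$. For $0<\eta_0<1/2$, define $Q$ through

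$$\eta(P)=\frac{2\eta_0}{1+\exp[-2(P-P^F)/\eta_0]}.$$

Then (A2) and (B1)–(B3) hold, $\eta(P^F)=\eta_0$, and $\eta'(P^F)=1$. Also $L_i=(1-\eta_0)\sigma_1\sigma_2\mu_i^2>0$, so the denominator of (Eq A.6) is positive. As $\eta_0\to0$, we have $D_1\to1$, and the numerator tends to $\sigma_1/\sigma_2^2-\sigma_2/\sigma_1^2<0$. Thus $\dot x<0$ for small $\eta_0$.

(ii) Let $\Phi$ be the distribution function of the sum of two independent variables, one with density $\frac12e^{-|x|}$ and one uniform on $[-\zeta,\zeta]$. Its density is positive and continuously differentiable. Convolutions of log-concave densities are log-concave, as are their distribution and survival functions (Prékopa 1973). Take

$$P=p_2-\int_0^{p_2-p_1}\Phi(x)\,dx,\qquad Q=e^{-\eta_0P}.$$

Then $\sigma_1=\Phi(x)$, and (B1)–(B3) hold. Assumption (A2) reads $h_1+h_2>\eta_0$. It holds for small $\eta_0$, because $h_1(x)\ge h_1(0)$ for $x\le0$ and $h_2(x)\ge h_2(0)$ for $x\ge0$.

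Choose $\zeta$ so small that $\Phi(\zeta)<\bar\sigma$. Near $x^F$, the share $\sigma_2$ is then proportional to $e^{-x}$. Thus $u_2'=0$, and (Eq A.5) gives $u_1'=1/\sigma_2$. As $\eta_0\to0$, we have $L_1\to1/\sigma_2$ and $L_2\to0$. Since $\eta'=0$,

$$\frac{\dot x}{1-D_1}=\frac1{1+L_1+L_2}\ \longrightarrow\ \frac{\sigma_2}{1+\sigma_2}.$$

Take first $\eta_0$ and then $s$ sufficiently small. ■

*Proof of Proposition 4(ii).* As in the aggregative approach of Nocke and Schutz (2018), I tie all firms' responses to one common quantity. Put $\theta=\eta/\beta\in(0,1)$, $z_i=(1-\theta)\sigma_i$, and $\ell_i=\ln z_i$. Since $h_i=\beta(1-\sigma_i)$,

$$\mu_i=\frac1{\beta(1-z_i)},\qquad \sum_iz_i=1-\theta,\qquad \eta\mu_1=\frac{\theta}{\theta+\sum_jz_j}. \tag{Eq A.7}$$

By the definition of $M_i$ and Lemma 1(a), $\Delta M_i\ge0$ if $\Delta\mu_i\ge0$ and $\Delta\eta\le0$. Likewise, $\Delta M_i\le0$ if $\Delta\mu_i\le0$ and $\Delta\eta\ge0$.

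*Step 1: the price index rises.* Suppose $\Delta P\le0$, so that $\Delta\eta\le0$. A firm $k$ with the smallest price change has $\Delta p_k\le\Delta P\le0$ and $\Delta\sigma_k\ge0$. Then $\Delta z_k\ge0$, so $\Delta\mu_k\ge0$ and $\Delta M_k\ge0$. By (Eq A.2), $\Delta p_k>0$, a contradiction. Hence $\Delta P>0$ and $\Delta\theta\ge0$.

*Step 2: rivals' margins fall.* The function

$$\Psi(\ell)=\ell+\beta f\!\left(\frac1{\beta(1-e^\ell)}\right),\qquad\ell<0,$$

has derivative $1+\beta^2z\mu^2f'(\mu)$, where $z=e^\ell$ and $\mu=1/[\beta(1-z)]$. It is therefore strictly increasing and convex.

By the logit formula, $\omega\equiv\Delta\ell_i+\beta(\Delta p_i-S)$ is the same for every firm. By (Eq A.1),

$$\omega=\Delta\Psi(\ell_j)\ \text{ for every rival},\qquad \omega=\Delta\Psi(\ell_1)-\beta\,\Delta f(\rho\eta\mu_1). \tag{Eq A.8}$$

If $\omega\ge0$, no rival's $z_j$ falls. Then $\Delta z_1\le0$ by (Eq A.7), so $\Delta M_1\le0$. But (Eq A.2) now gives $\omega=\Delta\ell_1+\beta(\Delta M_1-W)<0$, a contradiction. Hence $\omega<0$, and every rival's $z_j$ and $\mu_j$ fall strictly.

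*Step 3: relative prices.* By Steps 1 and 2 and (Eq A.7), $\rho\eta\mu_1$ rises strictly. Thus (Eq A.8) gives $\Delta\Psi(\ell_1)>\Delta\Psi(\ell_j)$.

Let $\ell_1^F\ge\ell_j^F$. If $\Delta\ell_1\le\Delta\ell_j$, then monotonicity, convexity, and $\Delta\ell_j<0$ would give

$$\Delta\Psi(\ell_1)\le\Psi(\ell_1^F+\Delta\ell_j)-\Psi(\ell_1^F)\le\Delta\Psi(\ell_j),$$

a contradiction. So $\Delta\ell_1>\Delta\ell_j$. If instead $\ell_1^F<\ell_j^F$ and $\ell_1^N\ge\ell_j^N$, the same inequality is immediate. By the definition of $\omega$, it is equivalent to $\Delta p_1<\Delta p_j$.

If this holds for all rivals, Qualcomm's share rises by Lemma 2(a). Since $Q$ falls, so does $(1-\sigma_1)Q$. ■

*Proof of Proposition 5.* Profits are strictly concave in own price. The first-order conditions are

$$q^1=b_1(p_1-c_1-RD_1),\qquad q^j=b_j(p_j-c_j-R). \tag{Eq A.9}$$

Let $y_i=\Delta p_i/s$ and $D_{ik}=\gamma_{ik}/b_i$, so that $D_i=\sum_{k\ne i}D_{ik}<1$. Subtracting the conditions at $F$ from those at $N$ gives

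$$2y_1=D_1+\sum_jD_{1j}y_j,\qquad 2y_j=1+\sum_{k\ne j}D_{jk}y_k. \tag{Eq A.10}$$

After division by two, the right sides define a contraction in the maximum norm that maps $[0,1]^n$ into $(0,1)^n$. The unique solution thus has $0<y_i<1$, and hence $y_j>1/2$.

(i) By (Eq A.9), $\Delta q^j=sb_j(y_j-1)<0$. Using (Eq A.10),

$$\Delta q^1=sb_1(y_1-D_1)=\frac s2\sum_j\gamma_{1j}(y_j-1)=\frac12\sum_j\frac{\gamma_{1j}}{b_j}\Delta q^j.$$

The remaining claims follow from $0<\gamma_{1j}<b_j$.

(ii) Suppose $y_1\ge y_j$ for some rival, so that $y_1>1/2$. Let $m$ be the largest of the rivals' values. By (Eq A.10), $D_1\ge2y_1/(1+m)$.

- If $n=2$, then $m\le y_1$, so $D_1\ge2y_1/(1+y_1)>2/3$.
- If $n=3$, the other rival $k$ has $2y_k<1+y_1$. Thus $m<(1+y_1)/2$ and $D_1>4y_1/(3+y_1)>4/7$.
- If $n\ge4$, then $m<1$ gives $D_1>y_1>1/2$.

In each case $D_1>\bar D_n$, which proves (ii).

(iii) Set $b_1=1$ and $\gamma_{12}=D$. For the moment, let unspecified cross-price effects be zero and unspecified $b_i$ be one. Let $K\to\infty$ in the following systems.

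- For $n=2$, take $b_2=K$. Then $y_2\to1/2$ and $y_1\to3D/4$.
- For $n=3$, take $\gamma_{23}=K$, $b_2=K+1$, and $b_3=K^2$. Then $y_3\to1/2$, $y_2\to3/4$, and $y_1\to7D/8$.
- For $n\ge4$, take $\gamma_{23}=K$ and $b_2=b_3=K+1$. Then $y_4=1/2$, $y_2,y_3\to1$, and $y_1\to D$.

Since $D>\bar D_n$, the limit of $y_1$ exceeds $1/2$ in each case. Fix $K$ so large that $y_1>y_j$ for some rival. Replace the zero cross-price effects by a small positive number, adjusting $\gamma_{12}$ to keep $D_1=D$. The strict inequalities persist by continuity.

Finally, choose any positive benchmark outputs. Define $p^F$ by (Eq A.9), and choose the intercepts to match. Outputs remain positive for small $s$. ■

*Proof of Proposition 6.* Differentiate (Eq 7.1), divide by the firm's revenue $q^i$, and multiply by $\mu_i$. The first-order conditions become

$$C_1e^{-p_1}(1+\mu_1)=(1-R)(1+\rho\eta\mu_1),\qquad C_je^{-p_j}(1+\mu_j)=1-R.$$

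Since $1+\rho=1/(1-R)$, taking logarithms gives (Eq A.1) with $\bar c_i=\ln C_i$ and $f(x)=\ln(1+x)$. The proofs of Propositions 2 and 4 cover this $f$, and $W$ is the logarithm displayed in Proposition 6. A rival's chip margin is $(1-R)H_j-C_j=C_j\mu_j$, so it falls whenever $\mu_j$ does. ■
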